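\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Argmin}{Argmin}
\numberwithin{equation}{section}

\begin{document}

\title[Critical limits of the proximal point algorithm]{Critical Limits of the Proximal Point Algorithm for Lower Semicontinuous Quasi-convex Functions in CAT($\kappa$) Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the proximal point algorithm for a quasi-convex function that attains its minimum on a Hadamard space. We assume only that the function is lower semicontinuous and that the step sizes have a divergent sum. We prove that the iterates $\Delta$-converge to a point where the relaxed slope vanishes, and that this point is critical if the function is approximately convex there. The results allow computational errors, and they hold in complete CAT($\kappa$) spaces up to the optimal radius. They improve a theorem of Khatibzadeh and Mohebbi on continuous weakly convex functions. An example shows that in general the relaxed slope cannot be replaced by the slope, even for Lipschitz functions.
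\end{abstract}

\maketitle

\section{Introduction}

Quasi-convexity requires only that the sub-level sets of a function be convex, so it makes sense in any space with geodesics. A quasi-convex function may have critical points that are not minimum points. The natural thing to ask of a descent method is therefore that it find a critical point. Without local compactness this is a delicate matter, because the iterates may converge only weakly, while criticality concerns a metric neighborhood of the limit.

The proximal point algorithm goes back to Martinet \cite{mar}, Rockafellar \cite{ro}, and Br\'ezis and Lions \cite{bl}. G\"uler \cite{gul} showed that it need not converge strongly. For convex functions it was carried over to Hadamard manifolds by Ferreira and Oliveira \cite{fo}, to Hadamard spaces by Ba\v{c}\'ak \cite{bac}, and to CAT($\kappa$) spaces in \cite{en,kk,op}. For quasi-convex functions on finite dimensional manifolds, convergence to a generalized critical point was proved by Papa Quiroz and Oliveira \cite{pqo} and by Papa Quiroz \cite{pq}. Inexact methods in finite dimension appear in \cite{bpm,pmo}. In Hadamard spaces, Ohta \cite{oh} proved that proximal sequences of quasi-convex functions are self-contracted, and Pischke \cite{pi} obtained strong convergence with rates for strongly quasi-convex functions.

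The closest earlier result is due to Khatibzadeh and Mohebbi \cite[Theorem 3.4]{km}. It states that the exact algorithm in a Hadamard space $\Delta$-converges to a critical point if $f$ has a minimum point and is quasi-convex, $\alpha$-weakly convex and continuous on its domain, and the step sizes satisfy $0<\bar\lambda\le\lambda_n\le\frac1{2\alpha}$. When $f$ is only lower semicontinuous, they obtain a $\Delta$-limit but not its criticality \cite[Theorem 3.6]{km}. Their proof adapts a Hilbert space argument of Goudou and Munier \cite{gm}, according to which either the values tend to the minimum or the iterates converge strongly. We shall see that this alternative fails in general Hadamard spaces, so another argument is needed even under their hypotheses.

Our aim is to identify the limit for every lower semicontinuous quasi-convex function with a minimum point, under the sole step size condition $\sum\lambda_n=+\infty$. The idea is that a failure of strong convergence itself produces almost critical points. They lie near the geodesics joining the iterates to the limiting sub-level set, and they converge \emph{strongly} to the $\Delta$-limit.

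Section 2 collects the facts we need about CAT($\kappa$) spaces, slopes and generalized convexity. In Section 3 we prove that the $\Delta$-limit is a relaxed critical point, with no continuity or weak convexity. It is critical in the sense of \cite{km} under a local condition weaker than weak convexity. We allow errors and positive upper curvature bounds. We then give a class of spaces where the Goudou--Munier alternative is valid. Finally, examples show that the relaxation of the slope, the step size condition and the radius bound are all needed.

\section{Preliminaries and Basic Facts}

Fix $\kappa\ge0$, and put
\[
R=+\infty,\quad \psi(t)=t^2\quad(\kappa=0),\qquad
R=\frac{\pi}{2\sqrt\kappa},\quad \psi(t)=-\log\cos(\sqrt\kappa\,t)\quad(\kappa>0).
\]
In both cases $\psi$ is an increasing homeomorphism of $[0,R)$ onto $[0,+\infty)$. Let $M_\kappa^2$ be the Euclidean plane if $\kappa=0$, and the sphere of curvature $\kappa$ otherwise.

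A metric space is CAT($\kappa$) if points at distance less than $2R$ are joined by a geodesic, and distances between points of a geodesic triangle of perimeter less than $4R$ do not exceed the corresponding distances in its comparison triangle in $M_\kappa^2$ (see \cite{bh}). From now on $(X,d)$ is a complete CAT($\kappa$) space. If $d(x,y)<2R$, the geodesic $[x,y]$ is unique, and $(1-t)x\oplus ty$ denotes its point at distance $t\,d(x,y)$ from $x$. When $\kappa=0$, $X$ is called a Hadamard space, and
\begin{equation}\label{cn}
d^2(z,(1-t)x\oplus ty)\le(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y).
\end{equation}
We write $B_\delta(x)$ for an open ball. A set is convex if it contains $[x,y]$ whenever it contains $x$ and $y$ and $d(x,y)<2R$.

For $f:X\to(-\infty,+\infty]$ let $D(f)=\{f<+\infty\}$ and $L_t=\{f\le t\}$. The function $f$ is proper if $D(f)\neq\varnothing$, and lower semicontinuous (lsc) if every $L_t$ is closed. It is called
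\begin{enumerate}
\item[(i)] \emph{quasi-convex} if every $L_t$ is convex;
\item[(ii)] \emph{$\alpha$-weakly convex} if, whenever $d(x,y)<2R$ and $0<t<1$,
\[
f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)+\alpha t(1-t)d^2(x,y);
\]
\item[(iii)] \emph{approximately convex at $a\in X$} if for each $\varepsilon>0$ there is $\delta\in(0,R/2)$ such that, for $x,y\in B_\delta(a)$ and $0<t<1$,
\begin{equation}\label{ac}
f((1-t)x\oplus ty)\le(1-t)f(x)+tf(y)+\varepsilon t(1-t)d(x,y);
\end{equation}
\item[(iv)] \emph{pseudo-convex} (for $\kappa=0$) if, whenever $f(y)<f(x)$, there is $\beta>0$ with $f((1-t)x\oplus ty)\le f(x)-\beta t$ for all small $t>0$.
\end{enumerate}
Notion (iii) was introduced in normed spaces by Ngai, Luc and Th\'era \cite{nlt}. A weakly convex function is approximately convex at every point. So is the sum of a convex function and a $C^1$ function on a Hilbert space. For instance, $t\mapsto t|t|^{1/2}$ is quasi-convex and approximately convex on $\mathbb R$, but it is not weakly convex near $0$.

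\begin{definition}[\cite{lim}]
The asymptotic center of a bounded sequence $\{x_n\}$ is the set of minimum points of $y\mapsto\limsup_n d(y,x_n)$ on $X$. The sequence \emph{$\Delta$-converges} to $x$ if every subsequence has asymptotic center $\{x\}$.
\end{definition}

In Hilbert spaces this is weak convergence. Convergence in the metric is called strong and is denoted by $\to$. It implies $\Delta$-convergence.

\begin{proposition}\label{proj}
Let $K\subset X$ be nonempty, closed and convex, and let $d(x,K)<R$. Then $x$ has a unique nearest point $P_Kx$ in $K$. If $z\in K$ and $d(x,z)<R$, then $d(P_Kx,z)\le d(x,z)$ and
\begin{equation}\label{pyth}
\psi(d(x,K))+\psi(d(P_Kx,z))\le\psi(d(x,z)).
\end{equation}
\end{proposition}

\begin{proof}
By \cite[Proposition II.2.4]{bh} and \cite[Proposition 3.5]{ef}, the nearest point $p$ exists and is unique, and the Alexandrov angle at $p$ between $x$ and $z$ is at least $\pi/2$ when the three points are distinct. The other cases are trivial. Put $a=d(x,p)$, $b=d(p,z)$ and $c=d(x,z)$. Then $a\le c<R$ and $b<2R$, so there is a comparison triangle, and its angle at $p$ is at least $\pi/2$. The law of cosines gives $a^2+b^2\le c^2$ if $\kappa=0$, and
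\[
0<\cos(\sqrt\kappa\,c)\le\cos(\sqrt\kappa\,a)\cos(\sqrt\kappa\,b)
\]
if $\kappa>0$. Both assertions follow.
\end{proof}

\begin{lemma}\label{nested}
Let $K_1\supset K_2\supset\cdots$ be nonempty, closed and convex, and let $\sup_id(y,K_i)<R$. Then $P_{K_i}y$ converges strongly to a point of $\bigcap_iK_i$.
\end{lemma}

\begin{proof}
The numbers $b_i=d(y,K_i)$ increase to a limit less than $R$. For $i<j$, \eqref{pyth} gives $\psi(d(P_{K_i}y,P_{K_j}y))\le\psi(b_j)-\psi(b_i)$. Hence the projections form a Cauchy sequence, and its limit lies in each closed set $K_i$.
\end{proof}

\begin{definition}
The \emph{slope} of $f$ at $x\in D(f)$ is
\[
|\partial f|(x)=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{d(x,y)},
\]
with value $0$ at an isolated point. The point $x$ is \emph{critical} if $|\partial f|(x)=0$. A point $x\in X$ is a \emph{relaxed critical point at level $\ell\in\mathbb R$} if there are $y_k\in D(f)$ with
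\[
y_k\to x,\qquad f(y_k)\to\ell,\qquad|\partial f|(y_k)\to0 .
\]
\end{definition}

The relaxed critical points are the zeros of the relaxed slope of \cite{ags}. Note that the $y_k$ must converge strongly. For a pseudo-convex function, every critical point is a minimum point \cite[Proposition 2.5]{km}, since (iv) gives $|\partial f|(x)\ge\beta/d(x,y)$.

\begin{proposition}\label{relax}
Let $x$ be a relaxed critical point at level $\ell$ of an lsc function $f$. If $f|_{D(f)}$ is continuous, then $f(x)=\ell$. If $f$ is approximately convex at $x$, then $f(x)=\ell$ and $x$ is critical.
\end{proposition}

\begin{proof}
Lower semicontinuity gives $f(x)\le\ell$, so $x\in D(f)$ and the first assertion follows. For the second, take $\varepsilon$ and $\delta$ as in \eqref{ac}. Letting $t\to0$ there, we find
\[
f(y)-f(z)\le(|\partial f|(y)+\varepsilon)\,d(y,z)
\]
for distinct $y,z\in B_\delta(x)\cap D(f)$. With $y=y_k$ and $k\to\infty$, this yields $\ell\le f(z)+\varepsilon d(x,z)$ for all $z\in B_\delta(x)$. The choice $z=x$ gives $f(x)=\ell$, and then $|\partial f|(x)\le\varepsilon$.
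\end{proof}

We use Ekeland's variational principle in the following form.

\begin{proposition}[\cite{ek}]\label{ekeland}
Let $g:X\to[0,+\infty]$ be lsc, let $\varepsilon,\delta>0$, and suppose $g(w)\le\varepsilon$. Then there is $y\in X$ with $d(y,w)\le\delta$, $g(y)\le g(w)$, and $g(y)\le g(v)+\frac\varepsilon\delta d(v,y)$ for all $v\in X$.
\end{proposition}

The last notion is needed only for our results on strong convergence.

\begin{definition}
A Hadamard space has \emph{property (P)} if, for all $z\in X$ and $t\in(0,1)$, a sequence $\{x_n\}$ has a strongly convergent subsequence whenever $(1-t)z\oplus tx_n$ converges strongly.
\end{definition}

Hadamard spaces with compact closed balls have property (P). So do Hilbert spaces, and Hadamard manifolds modelled on a Hilbert space. Indeed, on such a manifold $\exp_z$ is a diffeomorphism \cite[Chapter IX]{lang}, so $x\mapsto\exp_z(t\exp_z^{-1}x)$ is a homeomorphism. The property passes to closed convex subsets and to finite products.

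\section{Proximal Point Algorithm}

In this section $f:X\to(-\infty,+\infty]$ is proper, lsc and quasi-convex, and $\tilde x\in\Argmin f$. For $\lambda>0$ and $u\in X$, the resolvent is the set
\[
J_\lambda u=\Argmin\Big(f+\frac1{2\lambda}d^2(u,\cdot)\Big).
\]
It may contain several points. For Hadamard spaces the next proposition is known; see \cite[Lemma 4.4]{oh} and \cite{pi}.

\begin{proposition}\label{exist}
If $d(u,\tilde x)<R$, then $J_\lambda u\ne\varnothing$ for every $\lambda>0$.
\end{proposition}

\begin{proof}
For $t\ge\min f$ put $m(t)=d(u,L_t)\le d(u,\tilde x)$. This function is nonincreasing, and it is right-continuous by Lemma \ref{nested}. It is therefore lsc, and $t+m(t)^2/(2\lambda)$ attains its minimum at some $t_*$. Let $v=P_{L_{t_*}}u$. For $y\in D(f)$,
\[
f(v)+\frac{d^2(u,v)}{2\lambda}\le t_*+\frac{m(t_*)^2}{2\lambda}\le f(y)+\frac{m(f(y))^2}{2\lambda}\le f(y)+\frac{d^2(u,y)}{2\lambda}.\qedhere
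\]
\end{proof}

Parts (i) and (ii) below are standard; compare \cite[Proposition 3.2 and Lemma 3.3]{km}.

\begin{lemma}\label{step}
Let $v\in J_\lambda u$.
\begin{enumerate}
\item[(i)] $v\in D(f)$ and $|\partial f|(v)\le d(u,v)/\lambda$.
\item[(ii)] If $f(z)\le f(v)$ and $d(u,z)<R$, then $d(v,z)\le d(u,z)$.
\item[(iii)] Suppose that $u,v,z$ have mutual distances less than $R$, that $c>0$, and that $f((1-t)v\oplus tz)\le f(v)-ct$ for $0<t<1$. Then
\[
\lambda c\le d(v,z)\big(d(u,z)-d(v,z)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f$ is proper, $v\in D(f)$, and
\begin{equation}\label{min}
f(v)-f(y)\le\frac{d^2(u,y)-d^2(u,v)}{2\lambda}\qquad(y\in X).
\end{equation}
The right side is at most $d(v,y)(d(u,y)+d(u,v))/(2\lambda)$, which gives (i). By \eqref{min}, $v$ is a nearest point to $u$ in $L_{f(v)}$, so (ii) follows from Proposition \ref{proj}.

For (iii), put $s=d(u,v)$, $b=d(v,z)$ and $y_t=(1-t)v\oplus tz$. Since $c>0$, we have $b>0$, and $s>0$ by (i). Let $u',v',z'$ be the vertices of a comparison triangle in $M^2_\kappa$, and let $\theta$ be its angle at $v'$. Comparison gives $d(u,y_t)\le s-tb\cos\theta+o(t)$. Taking $y=y_t$ in \eqref{min} and letting $t\to0$, we get $\lambda c\le-bs\cos\theta$. The distance from $z'$ is convex on $B_R(z')$, which contains $[v',u']$, and its initial derivative along this side is $-\cos\theta$. Hence $d(u,z)\ge b-s\cos\theta$, and (iii) follows.
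\end{proof}

We study the algorithm with errors of Rockafellar's type \cite{ro}. Given $x_0\in X$, $\lambda_n>0$ and $e_n\ge0$, choose any points satisfying
\begin{equation}\label{ppa}
d(u_n,x_n)\le e_n,\qquad x_{n+1}\in J_{\lambda_n}u_n\qquad(n\ge0).
\end{equation}
Here $u_n$ is the computed approximation to $x_n$, and $e_n\equiv0$ gives the exact algorithm. We put $\tau_n=\sum_{k\ge n}e_k$ and assume
\begin{equation}\label{radius}
\rho:=d(x_0,\tilde x)+\tau_0<R.
\end{equation}
In a Hadamard space, \eqref{radius} says only that $\sum e_n<+\infty$.

\begin{lemma}\label{fejer}
Let $n\le m$. Suppose that $d(x_n,z)+\tau_n<R$ and that $f(z)\le f(x_k)$ for $n<k\le m$. Then
\[
d(x_m,z)+\tau_m\le d(x_n,z)+\tau_n .
\]
\end{lemma}

\begin{proof}
If $n\le k<m$ and $d(x_k,z)+\tau_k<R$, then $d(u_k,z)\le d(x_k,z)+e_k<R$. Lemma \ref{step}(ii) gives $d(x_{k+1},z)+\tau_{k+1}\le d(x_k,z)+\tau_k$, and we conclude by induction.
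\end{proof}

Taking $z=\tilde x$, we see that $x_n$ and $u_n$ stay within distance $\rho$ of $\tilde x$. By Proposition \ref{exist}, the iteration can always be continued.

Our main result follows. Its proof uses the projections of the iterates onto a fixed convex set, a familiar device for Fej\'er monotone sequences (see \cite{bss} for Hadamard spaces).

\begin{theorem}\label{main}
Let $X$ be a complete CAT($\kappa$) space, and let $f:X\to(-\infty,+\infty]$ be proper, lsc and quasi-convex, with a minimum point $\tilde x$. Let $\{x_n\}$ satisfy \eqref{ppa} and \eqref{radius}, and put $\ell=\liminf_nf(x_n)$.
\begin{enumerate}
\item[(a)] The sequence $\Delta$-converges to a point $\bar x$ with $f(\bar x)\le\ell$. If the convergence is not strong, then $\bar x$ is a relaxed critical point at level $\ell$.
\item[(b)] If $\sum\lambda_n=+\infty$ and $\sum e_n^2/\lambda_n<+\infty$, then $f(x_n)\to\ell$ and $\bar x$ is a relaxed critical point at level $\ell$.
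\item[(c)] If $\sum\lambda_n=+\infty$ and $f$ is approximately convex at $\bar x$, then $\bar x$ is a critical point.
\item[(d)] If $\sup_n\lambda_n=+\infty$, then $\bar x$ is a minimum point.
\end{enumerate}
\end{theorem}

The second condition in (b) holds automatically for the exact algorithm, and also when $\inf_n\lambda_n>0$. We do not claim that it is optimal.

\begin{proof}
(a) If $\{x_n\}$ converges strongly, lower semicontinuity gives the assertion. In the four steps below we assume that it does not.

\emph{Step 1: the values.} Call an index $n\ge1$ \emph{low} if $f(x_n)\le f(x_m)$ for all $m\ge n$. For such $n$, Lemma \ref{fejer} with $z=x_n$ gives $d(x_m,x_n)\le\tau_n$ for all $m\ge n$. Infinitely many low indices would thus make $\{x_n\}$ a Cauchy sequence. So there is $N\ge1$ such that no $n\ge N$ is low. Then $\inf_{n\ge N}f(x_n)$ is not attained, and it therefore equals $\ell$. Thus
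\begin{equation}\label{above}
\min f\le\ell<f(x_n)<+\infty\qquad(n\ge N).
\end{equation}

For $n\ge N$, choose $\sigma(n)\in\{N,\dots,n\}$ minimizing $f(x_k)$ over $N\le k\le n$, and put $v_n=x_{\sigma(n)}$. Then $f(v_n)\to\ell$, so $\sigma(n)\to\infty$ by \eqref{above}. Apply Lemma \ref{fejer} from $\sigma(n)$ to $n$ with $z=v_n$. We obtain
\begin{equation}\label{record}
d(x_n,v_n)\le\tau_{\sigma(n)}\to0,\qquad f(v_n)\to\ell .
\end{equation}

\emph{Step 2: the projections converge.} The set $C=L_\ell$ is closed and convex and contains $\tilde x$. Put $a_n=d(x_n,C)$ and $p_n=P_Cx_n$. We have $a_n+\tau_n\le d(x_n,\tilde x)+\tau_n\le\rho$. By \eqref{above} and Lemma \ref{fejer},
\[
a_m+\tau_m\le d(x_m,p_n)+\tau_m\le a_n+\tau_n\qquad(m\ge n\ge N).
\]
Hence $a_n$ tends to some $r\le\rho<R$. Moreover, by \eqref{pyth},
\[
\psi(d(p_m,p_n))\le\psi(a_n+\tau_n)-\psi(a_m)\qquad(m\ge n\ge N).
\]
The right side tends to $0$ as $n,m\to\infty$. So $p_n\to\bar x$ for some $\bar x\in C$, and $d(x_n,\bar x)\to r$. Since $\{x_n\}$ does not converge strongly, $r>0$.

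\emph{Step 3: $\bar x$ is the $\Delta$-limit.} Fix a subsequence $\{x_{n_j}\}$ and put
\[
s(y)=\limsup_jd(y,x_{n_j})=\limsup_jd(y,v_{n_j}).
\]
This function is $1$-Lipschitz, and $s(\bar x)=r$. It suffices to show that $s(y)\le r$ implies $y=\bar x$.

Suppose $s(y)\le r$, and let $K_i=L_{\ell+1/i}$. By \eqref{record}, each $K_i$ contains $v_{n_j}$ for all large $j$, so $d(y,K_i)\le r$. By Lemma \ref{nested}, the points $q_i=P_{K_i}y$ converge to some $q\in C$. Apply Proposition \ref{proj} to $y$, $K_i$ and $v_{n_j}$, and take the upper limit in $j$. This gives $s(q_i)\le r$ and $\psi(d(y,q_i))+\psi(s(q_i))\le\psi(r)$. Letting $i\to\infty$, we get $s(q)\le r$ and
\[
\psi(d(y,q))+\psi(s(q))\le\psi(r).
\]
Next apply \eqref{pyth} to $x_{n_j}$, $C$ and $q$ for large $j$. Since $a_{n_j}\to r$ and $p_{n_j}\to\bar x$,
\[
\psi(r)+\psi(d(\bar x,q))\le\psi(s(q)).
\]
Adding the last two inequalities gives $y=q=\bar x$.

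\emph{Step 4: almost critical points near $\bar x$.} Choose an infinite set $I$ of indices $n\ge N$ along which $f(x_n)\to\ell$. For $n\in I$ put $\delta_n=\sqrt{f(x_n)-\ell}>0$. Since $a_n\to r>0$, we may assume that $2\delta_n<a_n$ on $I$. Let $w_n$ be the point of $[p_n,x_n]$ at distance $2\delta_n$ from $p_n$. Quasi-convexity and the triangle inequality give
\[
f(w_n)\le f(x_n)=\ell+\delta_n^2,\qquad d(w_n,C)\ge a_n-d(x_n,w_n)=2\delta_n .
\]
Apply Proposition \ref{ekeland} to $g=\max\{f-\ell,0\}$ at $w_n$, with $\varepsilon=\delta_n^2$ and $\delta=\delta_n$. We obtain $y_n$ such that
\[
d(y_n,w_n)\le\delta_n,\qquad g(y_n)\le\delta_n^2,\qquad|\partial g|(y_n)\le\delta_n .
\]
The point $y_n$ lies in the open set $X\setminus C$, on which $g=f-\ell$. Consequently
\[
d(y_n,p_n)\le3\delta_n,\qquad\ell<f(y_n)\le\ell+\delta_n^2,\qquad|\partial f|(y_n)\le\delta_n .
\]
As $p_n\to\bar x$ and $\delta_n\to0$ along $I$, part (a) is proved.

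(b) Put $s_n=d(u_n,x_{n+1})$. Comparing $x_{n+1}$ with $x_n$ in the definition of $J_{\lambda_n}u_n$ gives
\[
f(x_{n+1})+\frac{s_n^2}{2\lambda_n}\le f(x_n)+\frac{e_n^2}{2\lambda_n}\qquad(n\ge1).
\]
Thus $f(x_n)+\sum_{k\ge n}e_k^2/(2\lambda_k)$ is nonincreasing and bounded below. It follows that $f(x_n)\to\ell\in\mathbb R$ and $\sum\lambda_n(s_n/\lambda_n)^2<+\infty$. Since $\sum\lambda_n=+\infty$, Lemma \ref{step}(i) gives $\liminf_n|\partial f|(x_n)=0$. This proves (b) if $x_n\to\bar x$, and otherwise (a) applies.

(c) If the convergence is not strong, combine (a) with Proposition \ref{relax}. Suppose then that $x_n\to\bar x$. Fix $\varepsilon>0$ and take $\delta$ as in \eqref{ac}. We claim that
\begin{equation}\label{claim}
f(\bar x)\le f(z)+\varepsilon d(\bar x,z)\qquad(z\in B_\delta(\bar x)\cap D(f)).
\end{equation}
Suppose this fails for some $z$. By lower semicontinuity there is $c>0$ such that, for all large $n$,
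\[
f(x_{n+1})\ge f(z)+\varepsilon d(x_{n+1},z)+c,\qquad u_n,\,x_{n+1}\in B_\delta(\bar x).
\]
Then \eqref{ac} gives $f((1-t)x_{n+1}\oplus tz)\le f(x_{n+1})-ct$ for $0<t<1$. The mutual distances of $u_n,x_{n+1},z$ are less than $2\delta<R$, so Lemma \ref{step}(iii) yields
\[
\frac{c\lambda_n}{2\delta}\le d(u_n,z)-d(x_{n+1},z)\le d(x_n,z)-d(x_{n+1},z)+e_n .
\]
Summation contradicts $\sum\lambda_n=+\infty$, and \eqref{claim} is proved. The set $B_\delta(\bar x)\cap D(f)$ is nonempty, since it contains $x_n$ for large $n$. So \eqref{claim} shows that $\bar x\in D(f)$ and $|\partial f|(\bar x)\le\varepsilon$. As $\varepsilon$ was arbitrary, $\bar x$ is critical.

(d) Comparison with $\tilde x$ gives $f(x_{n+1})\le\min f+\rho^2/(2\lambda_n)$. Hence $\ell=\min f$, and $f(\bar x)\le\ell$ by (a).
\end{proof}

\begin{corollary}\label{had}
Let $f$ be proper, lsc and quasi-convex on a Hadamard space, with $\Argmin f\ne\varnothing$. Let $x_{n+1}\in J_{\lambda_n}x_n$, where $\sum\lambda_n=+\infty$. Then $\{x_n\}$ $\Delta$-converges to a relaxed critical point $\bar x$. Moreover:
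\begin{enumerate}
\item[(i)] If $f|_{D(f)}$ is continuous, then $f(x_n)\to f(\bar x)$.
\item[(ii)] If $f$ is approximately convex at $\bar x$, in particular if $f$ is weakly convex, then $f(x_n)\to f(\bar x)$ and $\bar x$ is critical. If in addition $f$ is pseudo-convex, then $\bar x\in\Argmin f$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{main}(b) with $e_n\equiv0$, and then Proposition \ref{relax}.
\end{proof}

Part (ii) gives the full conclusion of \cite[Theorem 3.4]{km}, with lower semicontinuity (which the proof there also uses) in place of continuity, and with neither of the two bounds on the step sizes. It also shows that the limit in \cite[Theorem 3.6]{km} is critical.

We turn to strong convergence. Under property (P) the alternative of Goudou and Munier \cite{gm} holds, even when the sub-level sets have no interior points.

\begin{theorem}\label{strong}
In the setting of Theorem \ref{main}, let $X$ be a Hadamard space with property (P). Then $x_n\to\bar x$ in each of the following cases:
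\begin{enumerate}
\item[(i)] $\ell>\min f$, and $f|_{D(f)}$ is continuous at some minimum point;
\item[(ii)] $\ell>\min f$, and $f$ is approximately convex at some minimum point;
\item[(iii)] $\Argmin f$ has an interior point.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $R=+\infty$, we may take for $\tilde x$ the minimum point named in the hypothesis. Suppose that the convergence is not strong. We keep the notation $C,r,I$ from the proof of Theorem \ref{main}(a), and we may assume that $f(x_n)\le\ell+1$ on $I$. We first find $t\in(0,1)$ such that
\[
z_n:=(1-t)\tilde x\oplus tx_n\in C\qquad(n\in I).
\]
Since $z_n\in D(f)$ and $d(z_n,\tilde x)\le t\rho$, every small $t$ works in cases (i) and (iii). In case (ii), take $\delta$ as in \eqref{ac} for $\varepsilon=1$, and choose $t_0\in(0,1)$ with $t_0\rho<\delta$. By quasi-convexity, $f((1-t_0)\tilde x\oplus t_0x_n)\le\ell+1$. For $t=st_0$ with $0<s<1$, \eqref{ac} then gives
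\[
f(z_n)\le(1-s)\min f+s(\ell+1+\delta).
\]
This is less than $\ell$ when $s$ is small.

By Lemma \ref{fejer}, $b_n=d(x_n,\tilde x)$ has a limit $b$. The same lemma and \eqref{above} give $d(x_m,z_n)\le(1-t)b_n+\tau_n$ for $n<m$ in $I$. Hence, by \eqref{cn},
\[
d^2(z_n,z_m)\le(1-t)t^2b_n^2+t\big((1-t)b_n+\tau_n\big)^2-t(1-t)b_m^2 .
\]
The right side tends to $t(1-t)b^2\,[t+(1-t)-1]=0$, so $\{z_n\}_{n\in I}$ converges strongly. By property (P), a subsequence of $\{x_n\}$ converges strongly, necessarily to $\bar x$. This contradicts $d(x_n,\bar x)\to r>0$.
\end{proof}

In these spaces weak convexity can be deleted from \cite[Theorem 3.4]{km} with no change in the conclusion.

\begin{corollary}\label{cont}
In the setting of Theorem \ref{main}, let $X$ be a Hadamard space with property (P). If $f|_{D(f)}$ is continuous and $\limsup_n\lambda_n>0$, then $\bar x$ is critical.
\end{corollary}

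\begin{proof}
If $\ell=\min f$, then $\bar x$ is a minimum point. Otherwise $x_n\to\bar x$ by Theorem \ref{strong}, and we can argue as in \cite{km}. Choose $\lambda>0$ with $\lambda_n\ge\lambda$ for infinitely many $n$. For these $n$ and all $y\in X$ we have $f(x_{n+1})\le f(y)+d^2(u_n,y)/(2\lambda)$. In the limit $f(\bar x)\le f(y)+d^2(\bar x,y)/(2\lambda)$, so $|\partial f|(\bar x)=0$.
\end{proof}

We finish with three examples, all for the exact algorithm. In the first, the iterates keep turning while their distance from the limit stays bounded below. This mechanism comes from the Hilbert space examples of Baillon \cite{bai}, G\"uler \cite{gul} and Hundal \cite{hun}.

\begin{example}\label{cone}
Let $Y$ be the Euclidean cone over $[0,+\infty)$. Its points are the pairs $(r,\theta)$ with $r,\theta\ge0$, where all pairs with $r=0$ are identified to an apex $o$, and
\[
d^2((r,\theta),(r',\theta'))=r^2+r'^2-2rr'\cos\min\{\pi,|\theta-\theta'|\}.
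\]
Form $X$ by attaching the end $0$ of the segment $S=[0,1]$ to $o$. Cones over CAT(1) spaces are CAT(0), and so are one-point unions of CAT(0) spaces \cite[II.3.14 and II.11.1]{bh}. Both pieces are complete, so $X$ is a Hadamard space.

Put $h(\theta)=\exp(-10e^\theta)$ and $\eta=10^{-3}$. Define $f_0,f_1,f_2$ by
\[
f_i(r,\theta)=rh(\theta)\ \text{ on }Y,\qquad f_0(s)=0,\quad f_1(s)=-\eta s,\quad f_2(s)=-\eta s^2\ \text{ on }S .
\]
Each of them has a minimum point at $s=1$. We have $h'=-10e^\theta h$ and $h''>0$, and all three functions are $\frac1{100}$-Lipschitz.

The function $rh(\theta)$ is convex on $Y$. Indeed, a geodesic that misses $o$ lies in a planar sector, where the Hessian has eigenvalues $0$ and $(h+h'')/r$. Along a geodesic through $o$, the function is nonnegative, vanishes at $o$, and is affine on each side.

Now parametrize a geodesic from $(r,\theta)$ into $S$ by arclength $s$, with $s=0$ at $o$. Along it $f_i$ equals $-h(\theta)s$ for $s\le0$, and it equals $0$, $-\eta s$ or $-\eta s^2$ for $s\ge0$. These functions are nonincreasing, so each $f_i$ is quasi-convex. The same formulas show that $f_0$ is convex, $f_1$ is pseudo-convex, and $f_2$ is $\eta$-weakly convex.

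Let $0<\lambda_n\le1$, $\sum\lambda_n=+\infty$ and $x_0=(1,0)$. We claim that, for each $f_i$, the iterates $\Delta$-converge to $o$ and satisfy $d(x_n,o)\ge\frac12$.

Suppose that $x_k=(r_k,\theta_k)$ with $\frac12\le r_k\le1$ for all $k\le n$. Comparison with $x_n$ and the Lipschitz bound give $d(x_n,x_{n+1})\le\frac1{50}$. Thus $x_{n+1}=(r_{n+1},\theta_{n+1})\in Y\setminus\{o\}$, and $\omega_n=\theta_{n+1}-\theta_n$ satisfies $|\omega_n|<\pi/2$. Near $x_{n+1}$ the function being minimized is
\[
rh(\theta)+\frac{r^2+r_n^2-2rr_n\cos(\theta-\theta_n)}{2\lambda_n}.
\]
Its $\theta$-derivative is negative when $-\pi/2<\theta-\theta_n\le0$, so $\omega_n>0$. Hence both partial derivatives vanish at $x_{n+1}$:
\begin{equation}\label{euler}
r_n\sin\omega_n=\lambda_n|h'(\theta_{n+1})|,\qquad r_{n+1}=r_n\cos\omega_n-\lambda_nh(\theta_{n+1}).
\end{equation}
Using $1-\cos\omega_n\le\omega_n\sin\omega_n$ and $h=\frac1{10}e^{-\theta}|h'|$, we obtain
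\[
0<r_n-r_{n+1}\le\omega_n\Big(|h'(\theta_{n+1})|+\frac{e^{-\theta_{n+1}}}{10}\Big)\le\int_{\theta_n}^{\theta_{n+1}}\Big(|h'(\theta)|+\frac{e^{-\theta}}{10}\Big)d\theta .
\]
The same estimate holds for the earlier steps. Summing gives $1-r_{n+1}\le e^{-10}+\frac1{10}<\frac12$, which completes the induction.

If $\theta_n\le\Theta<+\infty$ for all $n$, then \eqref{euler} gives $\omega_n\ge\lambda_n|h'(\Theta)|$, contradicting $\sum\lambda_n=+\infty$. So $\theta_n\to+\infty$. For each $y\in X$ we then have $d(x_n,y)=r_n+d(o,y)$ for all large $n$, and the claim follows.

We draw three conclusions.
\begin{enumerate}
\item The function $f_1$ is Lipschitz, quasi-convex and pseudo-convex, but $|\partial f_1|(o)=\eta>0$. So the word ``relaxed'' cannot be deleted from Theorem \ref{main}(b), nor property (P) from Corollary \ref{cont}. After multiplying $f_1$ by a positive constant, this applies to \emph{every} bounded sequence of step sizes with divergent sum. Unbounded sequences are covered by Theorem \ref{main}(d).
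\item With $\lambda_n\equiv1$, the function $f_2$ satisfies all the hypotheses of \cite[Theorem 3.4]{km}. Here $\lim f_2(x_n)=0>\min f_2$, and yet $\{x_n\}$ is not a Cauchy sequence. Thus the second case of the proof given there is not valid in every Hadamard space. The statement of that theorem is recovered by Corollary \ref{had}.
\item The function $f_0$ is convex and Lipschitz, and $\Argmin f_0=S$ has interior points, but the convergence is not strong. Thus \cite[Corollary 3.5]{km} needs an additional hypothesis. Theorem \ref{strong}(iii) supplies one.
\end{enumerate}
\end{example}

\begin{example}
Let $X=\mathbb R$, $f(x)=x^2/2$ and $x_0=1$. Then $x_n=\prod_{k<n}(1+\lambda_k)^{-1}$. Whenever $\sum\lambda_n<+\infty$, the limit is positive, so it is not a relaxed critical point. The condition $\sum\lambda_n=+\infty$ is therefore necessary in parts (b) and (c) of Theorem \ref{main}.
\end{example}

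\begin{example}
For $\kappa=1$, equality cannot be allowed in \eqref{radius}. Let $X=A*B$ be the spherical join of $A=[0,1]$ and $B=[0,+\infty)$, which is a complete CAT(1) space \cite[I.5.13 and II.3.15]{bh}. Its points are the triples $(\varphi,a,\theta)\in[0,\frac\pi2]\times A\times B$, with
\[
\cos d=\cos\varphi\cos\varphi'\cos|a-a'|+\sin\varphi\sin\varphi'\cos\min\{\pi,|\theta-\theta'|\}.
\]
Triples at distance zero are identified, so that $A=\{\varphi=0\}$ and $B=\{\varphi=\frac\pi2\}$. Put $f=0$ on $A$ and $f=e^{-\theta}$ elsewhere. The nonempty sub-level sets are $A$ and the joins $A*[\theta,+\infty)$. They are complete CAT(1) subspaces, hence closed and convex.

Take $\lambda_n\equiv1$ and $x_0\in B$, so that $d(x_0,\Argmin f)=\frac\pi2=R$. Suppose that $x_n\in B$. Since $0\le f\le1$, we have $d(x_n,x_{n+1})\le\sqrt2<\frac\pi2$. At a point this close to $x_n$, increasing $\varphi$ decreases the distance to $x_n$ and leaves $f$ unchanged. Hence $x_{n+1}\in B$, and minimizing over $\theta$ gives $\theta_{n+1}=\theta_n+e^{-\theta_{n+1}}$. It follows that $\theta_n\to+\infty$, and so $d(x_n,(\varphi,a,\theta))=\frac\pi2+\varphi$ for all large $n$. The asymptotic center of $\{x_n\}$ is the whole segment $A$, and the sequence has no $\Delta$-limit.
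\end{example}

\end{document}
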